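\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xh}{\overline{x}_h}
\newcommand{\xvec}{\mathbf{x}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

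\title[$h$-Wasserstein barycenters without smoothness]{$h$-Wasserstein barycenters without smoothness:\\ the Monge property and its critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Wasserstein barycenter, multi-marginal optimal transport, nonsmooth cost, Hausdorff dimension}
\subjclass[2020]{Primary 49Q22; Secondary 28A78, 42A50}

\begin{abstract}
Brizzi, Friesecke and Ried proved that the multi-marginal problem for $h$-Wasserstein barycenters on $\RR^d$ has a unique solution, of Monge form, if $h$ is $C^2$ with positive definite Hessian and one marginal is absolutely continuous. We prove this conclusion for every strictly convex coercive $h$, provided that the marginals vanish on all sets of Hausdorff dimension less than $d$. The marginals may be singular and have unbounded support. The dimension is optimal: for $d\ge2$ and three or more marginals, there is a strongly convex $h$ for which uniqueness and existence of Monge solutions both fail with marginals of dimension arbitrarily close to $d$. We also show that, for three or more marginals, a condition on a single marginal suffices for all weights exactly when $h\in C^1$. The proof rests on an estimate that bounds the non-injectivity of the barycenter map by the sizes of the kinks of $h$, weighted by the codimensions of the marginals.
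\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Wasserstein barycenter of Agueh and Carlier \cite{AC11} averages probability measures $\mu_1,\dots,\mu_N$ on $\RR^d$ by moving their mass to a common location at minimal quadratic cost. If the square is replaced by a convex function $h$, one obtains the $h$-Wasserstein barycenter of Brizzi, Friesecke and Ried \cite{BFR24}. It is computed from the multi-marginal optimal transport problem with cost
\begin{equation}\label{eq:ch}
 c_h(x_1,\dots,x_N):=\min_{z\in\RR^d}\sum_{i=1}^N\lambda_i h(x_i-z),
\end{equation}
where the $\lambda_i$ are positive weights. This is a linear program on $\RR^{Nd}$, and the basic structural question is whether its solution is unique and of \emph{Monge form},
\begin{equation}\label{eq:monge}
 \overline\gamma=(\Id,T_2,\dots,T_N)_\sharp\mu_1 .
\end{equation}

For the quadratic cost this is the theorem of Gangbo and \'Swi\k{e}ch \cite{GS98}. For compactly supported marginals with $\mu_1\ll\LL^d$, it is the main theorem of \cite{BFR24} when $h\in C^2$ and $D^2h>0$; see also Pass \cite{Pas14}. The result of Kim and Pass on infimal convolution costs \cite[Theorem 5.1]{KP14} allows degenerate Hessians. It requires semiconcavity, which for a convex $h$ means $h\in C^{1,1}_{\rm loc}$. The powers $h=|\cdot|^p$, $1<p<\infty$, are treated in \cite{BFRp}, and Brizzi and Portinale \cite[Theorem 2.5]{BP26} showed that one absolutely continuous marginal suffices for all of them. Pass and Vargas-Jim\'enez \cite{PV22} weakened the conditions on a general cost by assuming that several marginals are absolutely continuous, again within the class of semiconcave costs.

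For two marginals no differentiability is needed. The theorem of Gangbo and McCann \cite{GM96} covers strictly convex costs with kinks, such as $|v|^2+\|v\|_{\ell^1}$. Champion and De Pascale \cite{CDP14} proved, under a nonsmooth twist condition, that the first marginal only has to vanish on sets of $\sigma$-finite $\mathcal H^{d-1}$ measure. Thus the critical dimension of the two-marginal theory is $d-1$, with or without kinks.

Here we treat all strictly convex coercive $h$ and any number of marginals. It turns out that kinks change the answer as soon as $N\ge3$. We prove that
\begin{enumerate}[label=(\roman*)]
\item for every such $h$, the optimal plan is unique and of the form \eqref{eq:monge} if all marginals vanish on sets of Hausdorff dimension less than $d$;
\item for $N\ge3$ and $d\ge2$, the number $d$ in (i) cannot be replaced by any smaller number;
\item if $h\in C^1$, it is enough that $\mu_1$ vanishes on Lipschitz hypersurfaces, whereas for every $h\notin C^1$ and $N\geq 3$ even $N-1$ absolutely continuous marginals can be insufficient.
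\end{enumerate}
The positive statements need neither compact supports nor moment conditions, only that the minimal cost is finite. The first half of (iii) already contains the uniqueness and Monge statements for $c_h$ quoted above. Its proof is close in spirit to \cite{KP14}. The main contributions are (i), (ii), and the injectivity estimate behind (i).

The proof in \cite{BFR24} shows that the barycenter is absolutely continuous and then applies the two-marginal theory. That route is closed in our setting, since the barycenter of $N$ copies of a singular measure is singular. Nor can we rely on differentiating the Kantorovich potentials, which are merely Lipschitz. We average their second differences over all scales instead. The average is a truncated Hilbert transform, and its exponential integrability yields a bound on Hausdorff dimension.

\medskip
Section~\ref{sec:results} contains the precise statements and Section~\ref{sec:prelim} the facts we need on convex functions and potentials. Second differences are studied in Section~\ref{sec:second}. The positive results are proved in Section~\ref{sec:proof}, and the counterexamples are constructed in Section~\ref{sec:sharp}.

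\section{Main result}\label{sec:results}

\subsection{$h$-barycenters}
Throughout, $N\ge2$, the weights $\lambda_i>0$ sum to one, and $h:\RR^d\to\RR$ satisfies
\begin{enumerate}[label=($A_{\arabic*}$)]
\item \emph{nonnegativity}: $h\ge0$;
\item \emph{strict convexity};
\item \emph{coercivity}: $h(v)\to\infty$ as $|v|\to\infty$.
\end{enumerate}
These are the assumptions under which the problem is posed in \cite{BFR24}. For $\xvec=(x_1,\dots,x_N)$, the minimum in \eqref{eq:ch} is attained at a unique point $\xh(\xvec)$, and both $\xh$ and $c_h$ are continuous. Given Borel probability measures $\mu_1,\dots,\mu_N$ on $\RR^d$, we consider
\begin{equation}\label{eq:MM}\tag{MM}
 \min_{\gamma\in\Pi(\mu_1,\dots,\mu_N)}\int_{\RR^{Nd}}c_h\,d\gamma ,
\end{equation}
where $\Pi(\mu_1,\dots,\mu_N)$ is the set of probability measures with marginals $\mu_i$. A minimizer $\overline\gamma$ exists by tightness and lower semicontinuity, and $(\xh)_\sharp\overline\gamma$ is called an $h$-Wasserstein barycenter.

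\begin{definition}
The \emph{lower Hausdorff dimension} of a probability measure $\mu$ on $\RR^d$ is
\[
 \dim\mu:=\inf\{\dim_H E:\ E\text{ Borel},\ \mu(E)>0\}.
\]
A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a hyperplane. For $d=1$ it is a point.
\end{definition}

Absolutely continuous measures have $\dim\mu=d$, and so do many singular ones. A measure with $\dim\mu>d-1$ vanishes on Lipschitz hypersurfaces. Since $h$ is strictly convex, $p\in\partial h(v)$ determines $v$, and we write $v=(\partial h)^{-1}(p)$.

\begin{theorem}\label{th:main}
Suppose that the minimum in \eqref{eq:MM} is finite, that $\mu_1$ vanishes on Lipschitz hypersurfaces, and that at least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\dim\mu_i=d$ for every $i$;
\item $h\in C^1(\RR^d)$;
\item $N=2$;
\item $d=1$ and no $\mu_i$ has atoms.
\end{enumerate}
Then \eqref{eq:MM} has a unique optimal plan $\overline\gamma$, and $\overline\gamma=(\Id,T_2,\dots,T_N)_\sharp\mu_1$ for Borel maps $T_i$.

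Suppose in addition that the marginals have compact support. Let $\varphi_i,\psi_i$ be the potentials of Lemma~\ref{lem:pot}, and set $S_i:=\Id-(\partial h)^{-1}(\lambda_i^{-1}D\varphi_i)$. If all $\mu_i\ll\LL^d$, then $S_i$ is defined and injective on a set of full $\mu_i$-measure, and
\begin{equation}\label{eq:T1}
 T_i=S_i^{-1}\circ S_1\qquad\mu_1\text{-a.e.}
\end{equation}
If $h\in C^1$, then with no further condition on $\mu_2,\dots,\mu_N$,
\begin{equation}\label{eq:T2}
 T_i=\bigl(\Id+(\partial h)^{-1}(-\lambda_i^{-1}D\psi_i)\bigr)\circ S_1\qquad\mu_1\text{-a.e.}
\end{equation}
\end{theorem}

Case (c) is essentially the two-marginal theorem of \cite{CDP14}, and is included to complete the picture. Cases (a), (b) and (d) follow from the next estimate, which holds for arbitrary compactly supported marginals. Put
\[
 \kappa_k:=\min\{1,\ d-\dim\mu_k\}\in[0,1].
\]

\begin{theorem}\label{th:estimate}
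Let $\mu_1,\dots,\mu_N$ have compact support and let $\overline\gamma$ be optimal for \eqref{eq:MM}. There is a Borel set $G\subset\spt\overline\gamma$ with $\overline\gamma(G)=1$ and the following property. If $\xvec,\xvec'\in G$ have the same barycenter $z=\xh(\xvec)=\xh(\xvec')$, then for every $j$
\begin{equation}\label{eq:estimate}
 \lambda_j\dist\bigl(\partial h(x_j-z),\partial h(x_j'-z)\bigr)\le\sum_{k\ne j}\lambda_k\,\kappa_k\,\diam\partial h(x_k-z).
\end{equation}
\end{theorem}

The left-hand side vanishes only if $x_j=x_j'$. Hence $\xh$ is injective on $G$ as soon as each marginal either has full dimension or does not meet a kink of $h$. Equality can occur with both sides positive. An example is $d=1$, $h(v)=|v|+v^2/2$, $(\lambda_1,\lambda_2)=(\frac13,\frac23)$, $\mu_1=\frac12(\delta_{-1}+\delta_1)$, $\mu_2=\delta_0$ and $j=1$.

Our last result shows that (a) and (b) are sharp in the range not covered by (c) and (d).

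\begin{theorem}\label{th:sharp}
Let $N\ge3$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $d\ge2$, let $u_1,u_2,u_3\in\RR^2\times\{0\}\subset\RR^d$ be unit vectors with sum zero, and let
\begin{equation}\label{eq:hex}
 h(v)=\frac{|v|^2}{2}+\sum_{k=1}^3|u_k\cdot v|,\qquad \lambda_1=\lambda_2=\frac13,\quad\lambda_3=\dots=\lambda_N=\frac1{3(N-2)} .
\end{equation}
For every $\alpha<d$ there are compactly supported marginals with $\mu_i(B(x,r))\le Cr^\alpha$ for all $x$ and $r$, hence with $\dim\mu_i\ge\alpha$, such that \eqref{eq:MM} has infinitely many optimal plans and none of them is concentrated on a graph over any of the $N$ variables.
\item Let $d\ge1$ and let $h$ be any function satisfying $(A_1)$--$(A_3)$ that is not $C^1$. There are weights and compactly supported marginals, with $\mu_1,\dots,\mu_{N-1}\ll\LL^d$, such that \eqref{eq:MM} has infinitely many optimal plans, one of which is not of the form \eqref{eq:monge}.
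\end{enumerate}
\end{theorem}

\begin{corollary}
Let $N\ge3$. Then $h\in C^1(\RR^d)$ if and only if the following holds: for all weights and all compactly supported marginals with $\mu_1\ll\LL^d$, problem \eqref{eq:MM} has a unique optimal plan, and this plan is of Monge form.
\end{corollary}

\subsection{Proof strategy}
A two-marginal argument shows that $x_1$ determines the barycenter $z$ almost everywhere. The task is to show that $z$ determines each $x_j$.

Suppose that $z$ is coupled to two points $x_j\ne x_j'$. By strict convexity, the potential $\psi_j$ in the barycenter variable has a concave corner at $z$. The sum $\sum_k\psi_k$ is minimal at $z$, so the other $\psi_k$ must together have a convex corner there. This is impossible if $h\in C^1$. In general we translate $z$ and the points $x_k$, $k\neq j$, by the same vector $\pm te$. This leaves $x_k-z$ unchanged and gives
\begin{equation}\label{eq:idea}
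 \sum_{k\ne j}\bigl(2\varphi_k(x_k)-\varphi_k(x_k+te)-\varphi_k(x_k-te)\bigr)\ge\delta t
\end{equation}
for some direction $e$, some $\delta>0$ and all small $t>0$.

For absolutely continuous marginals, \eqref{eq:idea} contradicts Rademacher's theorem. For singular marginals it need not force a corner of any single $\varphi_k$, because the responsible index $k$ may change with the scale $t$. However, some $k$ must be responsible on logarithmic average, and we show that this confines $x_k$ to a set of dimension less than $d$. Conversely, a Weierstrass function allows us to realize \eqref{eq:idea} on sets of dimension close to $d$, which leads to Theorem~\ref{th:sharp}(i).

\section{Preliminaries}\label{sec:prelim}

We use the following standard facts on a convex function $g:\RR^d\to\RR$; see \cite[\S\S23--25]{Roc70}. The set $\partial g(v)$ is nonempty, compact and convex. It is upper semicontinuous in $v$: given $\eps>0$, the set $\partial g(v')$ lies in the $\eps$-neighborhood of $\partial g(v)$ for $v'$ close to $v$. Moreover,
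\begin{equation}\label{eq:dir}
 g(v+te)-g(v)=t\max_{p\in\partial g(v)}p\cdot e+o(t)\qquad(t\downarrow0).
\end{equation}
If $g$ is strictly convex, its subdifferentials at distinct points are disjoint.

A set $\Gamma\subset\RR^d\times\RR^d$ is \emph{$g$-monotone} if
\[
 g(x-y)+g(\tilde x-\tilde y)\le g(x-\tilde y)+g(\tilde x-y)\qquad\text{for all }(x,y),(\tilde x,\tilde y)\in\Gamma .
\]
The next lemma is a cone argument of the type used in \cite{CDP14}. We give the proof for completeness.

\begin{lemma}\label{lem:cone}
Let $g$ be strictly convex and let $\Gamma$ be $g$-monotone. The set of $x$ for which there are $y\ne y'$ with $(x,y),(x,y')\in\Gamma$ is contained in a countable union of Lipschitz hypersurfaces. The same holds with the two variables exchanged.
\end{lemma}

\begin{proof}
Fix a countable dense set $\mathcal E$ of unit vectors, and let $x,y,y'$ be as in the statement. The compact convex sets $\partial g(x-y)$ and $\partial g(x-y')$ are disjoint. By separation and upper semicontinuity there are $e\in\mathcal E$, $m\in\mathbb N$, and balls $U\ni x-y$, $U'\ni x-y'$ with rational centers and radii, such that
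\[
 (p-p')\cdot e\ge\frac1m,\qquad|p-p'|\le m\qquad\text{for all }p\in\partial g(2U),\ p'\in\partial g(2U').
\]
Here $2U$ is the concentric ball of twice the radius. There are countably many choices of $(e,m,U,U')$, so it suffices to treat the set $E$ of points $x$ admitting a given one.

Let $x,\tilde x\in E$ be closer than both radii, with partners $y,y'$ and $\tilde y,\tilde y'$. Write $x-\tilde x=te+w$ with $w\perp e$. By symmetry we may assume $t\ge0$. Choose $p\in\partial g(\tilde x-y)$ and $p'\in\partial g(x-\tilde y')$, and note that $\tilde x-y\in2U$ and $x-\tilde y'\in2U'$. Convexity and monotonicity give
\[
 p\cdot(x-\tilde x)\le g(x-y)-g(\tilde x-y)\le g(x-\tilde y')-g(\tilde x-\tilde y')\le p'\cdot(x-\tilde x).
\]
Hence $t\le m^2|w|$, and $E$ is locally contained in a Lipschitz graph over $e^\perp$. For the last assertion, replace $g$ by $g(-\,\cdot)$.
\end{proof}

In the rest of this section the sets $X_i:=\spt\mu_i$ are compact. We fix a closed ball $Y$ whose interior contains $\xh(X_1\times\dots\times X_N)$. By Kantorovich duality (see \cite{Kel84} and \cite[Section 3]{BFR24}), there are continuous functions $f_i:X_i\to\RR$ such that $\sum_if_i(x_i)\le c_h(\xvec)$ on $X_1\times\dots\times X_N$, with equality on the support of every optimal plan. As in \cite{CE10,AC11}, we also introduce potentials in the barycenter variable.

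\begin{lemma}\label{lem:pot}
The functions
\[
 \psi_i(y):=\min_{x\in X_i}\{\lambda_ih(x-y)-f_i(x)\},\qquad\varphi_i(x):=\min_{y\in Y}\{\lambda_ih(x-y)-\psi_i(y)\}
\]
are locally Lipschitz on $\RR^d$, and $\sum_i\psi_i\ge0$. If $\overline\gamma$ is optimal, $\xvec\in\spt\overline\gamma$ and $z=\xh(\xvec)$, then
\begin{equation}\label{eq:contact}
 \sum_{i=1}^N\psi_i(z)=0,\qquad\varphi_i(x_i)+\psi_i(z)=\lambda_ih(x_i-z)\quad\text{for all }i .
\end{equation}
\end{lemma}

\begin{proof}
Local Lipschitz continuity is inherited from $h$. Also $\sum_i\psi_i(y)\ge\min\bigl(c_h(\xvec)-\sum_if_i(x_i)\bigr)\ge0$. For $\xvec\in\spt\overline\gamma$ we have $\psi_i(z)\le\lambda_ih(x_i-z)-f_i(x_i)$, and the right-hand sides add up to zero. So all these inequalities are equalities, and $\sum_i\psi_i(z)=0$. Finally, $\varphi_i\ge f_i$ on $X_i$ by definition, while $\varphi_i(x_i)\le\lambda_ih(x_i-z)-\psi_i(z)=f_i(x_i)$.
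\end{proof}

The contact sets
\[
 \Gamma_i:=\{(x,y)\in\RR^d\times Y:\ \varphi_i(x)+\psi_i(y)=\lambda_ih(x-y)\}
\]
are $h$-monotone. By Lemma~\ref{lem:cone} there is a countable union $Z_i$ of Lipschitz hypersurfaces such that for $x\notin Z_i$ the minimum defining $\varphi_i(x)$ is attained at a unique point, which we call $z_i(x)$. By \eqref{eq:contact},
\begin{equation}\label{eq:zi}
 \xh(\xvec)=z_i(x_i)\qquad\text{if }\xvec\in\spt\overline\gamma\text{ and }x_i\notin Z_i .
\end{equation}

\begin{lemma}\label{lem:slopes}
Let $x\notin Z_i$ and $\eps>0$. There is a neighborhood $U$ of $x$ such that for all $x',x''\in U$ there is a vector $p$ within distance $\eps$ of $\lambda_i\partial h(x-z_i(x))$ with
\[
 \varphi_i(x'')-\varphi_i(x')=p\cdot(x''-x').
\]
In particular, if $h$ is differentiable at $x-z_i(x)$, then $D\varphi_i(x)$ exists and equals $\lambda_iDh(x-z_i(x))$.
\end{lemma}

\begin{proof}
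Let $(x',y'),(x'',y'')\in\Gamma_i$, and choose $p'\in\lambda_i\partial h(x''-y')$ and $p''\in\lambda_i\partial h(x'-y'')$. Then
\[
 \varphi_i(x'')-\varphi_i(x')\le\lambda_i\bigl(h(x''-y')-h(x'-y')\bigr)\le p'\cdot(x''-x'),
\]
and likewise $\varphi_i(x'')-\varphi_i(x')\ge p''\cdot(x''-x')$. So we can take for $p$ a convex combination of $p'$ and $p''$. As $x',x''\to x$ we have $y',y''\to z_i(x)$, by compactness of $Y$ and uniqueness of the minimizer. The claim follows from the upper semicontinuity of $\partial h$.
\end{proof}

\section{Second differences and Hausdorff dimension}\label{sec:second}

For a unit vector $e$ and a locally Lipschitz function $f:\RR^d\to\RR$, set
\[
 \Delta_tf(x):=f(x+te)+f(x-te)-2f(x),\qquad I_rf(x):=-\int_r^1\frac{\Delta_tf(x)}{t^2}\,dt ,
\]
and
\[
 \Theta_ef(x):=\limsup_{r\downarrow0}\frac{I_rf(x)}{\log(1/r)} .
\]
The function $\Theta_ef$ is Borel, and $\Theta_ef(x)$ depends only on $f$ near $x$. At a concave corner it equals the jump of the slope. The next proposition says that it can exceed a fraction $\theta$ of the available range of slopes only on a set of codimension $\theta$.

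The relation between such integrals and singular integral operators is known; see \cite{CLN16}. Step~1 below is Zygmund's classical argument for the exponential integrability of the conjugate of a bounded function \cite[Chapter VII]{Zyg59}.

\begin{proposition}\label{prop:dim}
Let $U\subset\RR^d$ be open. Suppose that all quotients $(f(x+te)-f(x))/t$ with $x,x+te\in U$ lie in one interval of length $w>0$. Then for $0<\theta\le1$,
\[
 \dim_H\{x\in U:\ \Theta_ef(x)>\theta w\}\le d-\theta .
\]
\end{proposition}

\begin{proof}
We subtract a linear function, divide by $w$ and rotate, so that $w=1$, $e=e_1$, and the quotients lie in $[-\frac12,\frac12]$. The quantity $\Theta_e$ is invariant under the rescaling $f\mapsto\rho^{-1}f(x_0+\rho\,\cdot)$. By a countable covering, it therefore suffices to bound the dimension inside $Q=[-1,1]^d$, assuming $[-2,2]^d\subset U$. Fix $0<\beta<1$. Constants below are independent of $r\in(0,1)$.

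\emph{Step 1: exponential integrability.} Fix $x'\in[-1,1]^{d-1}$. Let $g(s):=\partial_1f(s,x')$ for a.e.\ $s\in[-2,2]$, and $g:=0$ elsewhere, so that $|g|\le\frac12$. For $|s|\le1$, Fubini's theorem gives
\[
 I_rf(s,x')=\int_0^1\bigl(g(s-u)-g(s+u)\bigr)\Bigl(\frac1{\max\{u,r\}}-1\Bigr)\,du .
\]
The function $F(\zeta):=\int_\RR\frac{g(u)}{\zeta-u}\,du$ is holomorphic in the upper half-plane. It satisfies $|\im F|\le\frac\pi2$ and
\[
 \re F(s+ir)=\int_0^3\bigl(g(s-u)-g(s+u)\bigr)\frac{u}{u^2+r^2}\,du\qquad(|s|\le1).
\]
Comparing the two kernels, we find
\[
 |I_rf(s,x')-\re F(s+ir)|\le\int_0^r\frac{du}r+\int_r^\infty\frac{r^2}{u^3}\,du+1+\int_1^3\frac{du}u<4 .
\]
The bound on $\im F$ gives $\re\exp(\beta F)\ge\cos(\beta\pi/2)\exp(\beta\re F)>0$. The function $\zeta\mapsto\re\exp(\beta F(\zeta+ir))$ is bounded and harmonic on the closed upper half-plane, and $|F(i+ir)|\le2$. By the Poisson formula at $\zeta=i$,
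\[
 \frac{\cos(\beta\pi/2)}\pi\int_\RR\frac{\exp(\beta\re F(s+ir))}{1+s^2}\,ds\le\re\exp(\beta F(i+ir))\le\exp(2).
\]
Restricting to $|s|\le1$ and integrating over $x'$, we obtain
\begin{equation}\label{eq:exp}
 \int_Q\exp(\beta I_rf)\,dx\le C .
\end{equation}

\emph{Step 2: covering.} Let $L$ be the Lipschitz constant of $f$ on $[-2,2]^d$. Then $I_rf$ is $4L/r$-Lipschitz on $Q$. Let $r=2^{-n}$, and call a dyadic subcube of $Q$ of side $r$ \emph{bad} if it contains a point where $I_rf>\theta\log(1/r)$. On a bad cube we have $I_rf\ge\theta\log(1/r)-4L\sqrt d$. By \eqref{eq:exp}, there are at most $C2^{n(d-\beta\theta)}$ bad cubes of side $2^{-n}$.

On $Q$ we have $|\Delta_tf|\le t$, so $I_rf$ changes by at most $\log2$ when $r$ varies by a factor of at most two. Hence every $x\in Q$ with $\Theta_ef(x)>\theta$ lies in bad cubes of infinitely many generations. For $\sigma>d-\beta\theta$, the series $\sum_n2^{n(d-\beta\theta)}2^{-n\sigma}$ converges, so the set of these points is $\mathcal H^\sigma$-null. Now let $\beta\uparrow1$.
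\end{proof}

\begin{corollary}\label{cor:theta}
In the setting of Lemma~\ref{lem:pot}, suppose that $\kappa_k<1$, and let $e$ be a unit vector. For $\mu_k$-a.e.\ $x$ we have $x\notin Z_k$ and
\begin{equation}\label{eq:theta}
 \Theta_e\varphi_k(x)\le\kappa_k\,\lambda_k\diam\partial h(x-z_k(x)).
\end{equation}
\end{corollary}

\begin{proof}
Since $\dim\mu_k=d-\kappa_k>d-1$, we have $\mu_k(Z_k)=0$. Consider the triples $(U,w,\theta)$ in which $U$ is a ball with rational center and radius, $w>0$ and $\theta\in(\kappa_k,1]$ are rational, and $\varphi_k$ satisfies the hypothesis of Proposition~\ref{prop:dim} for $U$ and $w$. For each triple, the set $\{x\in U:\Theta_e\varphi_k(x)>\theta w\}$ has dimension less than $\dim\mu_k$, so it is $\mu_k$-null.

Let $x$ lie outside $Z_k$ and outside these countably many null sets. By Lemma~\ref{lem:slopes}, every rational $w>\lambda_k\diam\partial h(x-z_k(x))$ is admissible on some ball $U\ni x$. Thus $\Theta_e\varphi_k(x)\le\theta w$ for all such $w$ and all rational $\theta\in(\kappa_k,1]$.
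\end{proof}

\section{Injectivity of the barycenter map and proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:estimate}]
Let $R:=\{k:\kappa_k<1\}$, and let $\mathcal E$ be a countable dense set of unit vectors. Let $G\subset\spt\overline\gamma$ be a Borel set of full measure on which $x_k\notin Z_k$ and \eqref{eq:theta} holds at $x_k$, for all $k\in R$ and $e\in\mathcal E$. Take $\xvec,\xvec'\in G$ with common barycenter $z$, fix $j$, and put
\[
 P_k:=\partial h(x_k-z),\qquad P_j':=\partial h(x_j'-z).
\]
Fix $e\in\mathcal E$, and choose $t_0\in(0,1)$ such that $z\pm te\in Y$ for $0<t\le t_0$. The function $\sum_k\psi_k$ is nonnegative and vanishes at $z$, so
\begin{equation}\label{eq:sum}
 \sum_{k=1}^N\Delta_t\psi_k(z)\ge0 .
\end{equation}
We bound each term from above. Recall that $\varphi_k(x)+\psi_k(y)\le\lambda_kh(x-y)$ on $\RR^d\times Y$, with equality at $(x_k,z)$ and at $(x_k',z)$. In particular,
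\begin{equation}\label{eq:upper}
 \psi_k(z+y)-\psi_k(z)\le\lambda_k\bigl(h(x_k-z-y)-h(x_k-z)\bigr)\qquad\text{if }z+y\in Y,
\end{equation}
and the same holds with $x_k'$ in place of $x_k$.

For $k=j$ we use \eqref{eq:upper} with $x_j$ and $y=te$, and with $x_j'$ and $y=-te$. By \eqref{eq:dir},
\[
 \Delta_t\psi_j(z)\le-t\lambda_j\,\delta(e)+o(t),\qquad\text{where }\delta(e):=\min_{p\in P_j}p\cdot e-\max_{p'\in P_j'}p'\cdot e .
\]
For $k\ne j$ with $k\notin R$, we use \eqref{eq:upper} with $x_k$ and $y=\pm te$. This gives
\[
 \Delta_t\psi_k(z)\le t\lambda_k\diam P_k+o(t).
\]
For $k\ne j$ with $k\in R$, we translate both points:
\[
 \varphi_k(x_k\pm te)+\psi_k(z\pm te)\le\lambda_kh(x_k-z)=\varphi_k(x_k)+\psi_k(z).
\]
Hence $\Delta_t\psi_k(z)\le-\Delta_t\varphi_k(x_k)$.

Insert these bounds in \eqref{eq:sum}, divide by $t^2$, and integrate over $[r,t_0]$. Dividing by $\log(1/r)$ and letting $r\downarrow0$, we get
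\[
 \lambda_j\,\delta(e)\le\sum_{k\in R\setminus\{j\}}\Theta_e\varphi_k(x_k)+\sum_{k\notin R\cup\{j\}}\lambda_k\diam P_k\le\sum_{k\ne j}\lambda_k\kappa_k\diam P_k .
\]
The last step uses \eqref{eq:theta} and \eqref{eq:zi} for $k\in R$, and $\kappa_k=1$ for $k\notin R$. If the compact convex sets $P_j$ and $P_j'$ are disjoint, then $\sup_{e\in\mathcal E}\delta(e)=\dist(P_j,P_j')$, and \eqref{eq:estimate} follows. Otherwise there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: compact supports.} Let $\overline\gamma$ be optimal. We claim that $\xvec\mapsto x_1$ is injective on a set of full $\overline\gamma$-measure. By inner regularity this set can be taken $\sigma$-compact. The inverse is then Borel, and \eqref{eq:monge} follows.

In case (c) we have $c_h(x_1,x_2)=g(x_1-x_2)$, where $g(w):=\min_v\{\lambda_1h(w+v)+\lambda_2h(v)\}$. The expression in braces is strictly convex in $(w,v)$ and the minimum is attained, so $g$ is strictly convex. By duality $\spt\overline\gamma$ is $g$-monotone, and the claim follows from Lemma~\ref{lem:cone}.

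In the other cases we use $\mu_1(Z_1)=0$. By \eqref{eq:zi}, it suffices to show that $\xh$ is injective on a set of full measure. In cases (a) and (b) the right-hand side of \eqref{eq:estimate} vanishes, so $\xh$ is injective on $G$.

In case (d), let $D$ be the set of points $z$ that have two different partners in some $\Gamma_j$. It is countable by Lemma~\ref{lem:cone}. The set $D'$ of points where $h$ is not differentiable is countable too. We remove from $G$ the null set on which some $x_k$ belongs to $D+D'$. Suppose that two remaining points have the same barycenter $z$. If $z\notin D$, they coincide by the definition of $D$. If $z\in D$, then $x_k-z\notin D'$ for all $k$, and they coincide by \eqref{eq:estimate}.

\emph{Step 2: general supports.} Let $\overline\gamma$ be optimal, and let $\gamma_n$ be its restriction to the closed ball $B_n\subset\RR^{Nd}$ of radius $n$ about the origin. Then $\gamma_n$ is optimal for its own marginals. Indeed, a cheaper competitor $\gamma_n'$ would make $\overline\gamma-\gamma_n+\gamma_n'$ cheaper than $\overline\gamma$, whose cost is finite.

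The marginals of $\gamma_n$ have compact support and are bounded by the $\mu_i$. After normalization they therefore satisfy the hypotheses of the theorem. By Step~1, each $\gamma_n$ is concentrated on a graph over $x_1$. Disintegrate $\overline\gamma=\int\gamma^{x_1}\,d\mu_1(x_1)$. For $\mu_1$-a.e.\ $x_1$ and all $n$, the restriction of $\gamma^{x_1}$ to $B_n$ is concentrated on at most one point. Thus $\gamma^{x_1}$ is a Dirac mass, which proves \eqref{eq:monge}.

The average of two optimal plans is optimal, hence of Monge form. This forces the two plans to coincide.

\emph{Step 3: the maps.} Assume that the supports are compact, and write $z=\xh(\xvec)$.

If all $\mu_i\ll\LL^d$, then for $\overline\gamma$-a.e.\ $\xvec$ every $\varphi_i$ is differentiable at $x_i$. The convex function $\lambda_ih(\cdot-z)-\psi_i(z)$ touches $\varphi_i$ from above at $x_i$. Therefore $D\varphi_i(x_i)\in\lambda_i\partial h(x_i-z)$, that is, $S_i(x_i)=z$. Choose a $\sigma$-compact set of full measure on which this holds for all $i$ and $\xh$ is injective. Then $S_i$ is injective on its $i$-th projection, and \eqref{eq:T1} follows.

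If $h\in C^1$, then Lemma~\ref{lem:slopes} and \eqref{eq:zi} give $S_1(x_1)=z$ for $\overline\gamma$-a.e.\ $\xvec$. The vectors $p_k:=\lambda_kDh(x_k-z)$ sum to zero, by the minimality of $z$. By \eqref{eq:upper},
\[
 \psi_k(z+y)-\psi_k(z)\le-p_k\cdot y+o(|y|)\qquad\text{for all }k .
\]
The left-hand sides have a nonnegative sum, so each of these inequalities is an equality up to $o(|y|)$. Thus $D\psi_i(z)$ exists and equals $-\lambda_iDh(x_i-z)$, which is \eqref{eq:T2}.
\end{proof}

\section{Sharpness of the assumptions}\label{sec:sharp}

\subsection{A Weierstrass function on a large Cantor set}
Let $M\ge2$ be even, let $b:=6M+1$, and set
\[
 a(s):=-\sum_{n=0}^\infty b^{-n}\cos(2\pi b^ns).
\]
Makarov showed that functions in the Zygmund class, such as $a$, have bounded difference quotients on a set of dimension one; see \cite{DLN10} for this result and its extensions. We need an explicit set on which, in addition, the second differences are bounded below at every scale.

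\begin{lemma}\label{lem:cantor}
There are a compact set $K\subset[-\frac16,\frac16]$, a probability measure $\rho$ on $K$ and a continuous function $W:K\to[0,1]$ with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For all $s_1,s_2,s_3\in K$,
\begin{equation}\label{eq:three}
 a(s_1)+a(s_2)-2a(s_3)\ge\frac2b\,|s_1-s_2|-40\,|s_1+s_2-2s_3| .
\end{equation}
\item For every $\alpha<1+\log M/\log b$ there is a constant $C$ such that $(\Id,W)_\sharp\rho$ gives mass at most $Cr^\alpha$ to every disc of radius $r\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given digits $j_1,j_2,\ldots\in\{1,\dots,M\}$, we define signs $\eps_n$ recursively. Put
\[
 s^{(n)}:=\sum_{l=1}^n\eps_lj_lb^{-l},\qquad A_n:=\sum_{m=0}^{n-1}\sin(2\pi b^ms^{(n)}),
\]
with $s^{(0)}=A_0=0$. Let $\eps_{n+1}:=-1$ if $A_n>0$, and $\eps_{n+1}:=1$ otherwise. Let $K$ be the set of all limits $s=\lim_ns^{(n)}$.

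Since $M/(b-1)=\frac16$, we have $|s-s^{(n)}|\le b^{-n}/6$, and the numbers $b^ms$ and $b^ms^{(n)}$ all lie within $\frac16$ of an integer. Two digit sequences that first differ at position $n$ have the same sign $\eps_n$, so their limits are at least $\frac23b^{-n}$ apart. The coding is therefore a homeomorphism onto the compact set $K$.

\emph{Bounded slopes.} We have
\[
 A_{n+1}-A_n=\sum_{m=0}^n\bigl(\sin(2\pi b^ms^{(n+1)})-\sin(2\pi b^ms^{(n)})\bigr).
\]
The function $\sin(2\pi\,\cdot)$ increases on $[-\frac16,\frac16]$, so every term has the sign $\eps_{n+1}$. The sum has modulus at most $2\pi M/(b-1)=\pi/3$. By induction, $|A_n|\le\pi/3$. Hence, for $s\in K$ and all $n$,
\[
 \Bigl|\sum_{m=0}^{n-1}\sin(2\pi b^ms)\Bigr|\le\frac\pi3+\frac{2\pi}{6(b-1)}<2 .
\]
Given $t\ne0$, let $n\ge0$ be the least integer with $b^{-n}\le|t|$. In $a(s+t)-a(s)$, the terms with index $m\ge n$ contribute at most $3|t|$. By Taylor's formula, the terms with $m<n$ contribute at most
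\[
 4\pi|t|+2\pi^2t^2\sum_{m<n}b^m\le\Bigl(4\pi+\frac{13}{6}\pi^2\Bigr)|t| ,
\]
where we used $b\ge13$. Therefore
\begin{equation}\label{eq:lip}
 |a(s+t)-a(s)|\le40|t|\qquad(s\in K,\ t\in\RR).
\end{equation}

\emph{Second differences.} For $s\in K$ we have $\cos(2\pi b^ns)\ge\frac12$ for all $n$. Thus all terms in
\[
 a(s+t)+a(s-t)-2a(s)=\sum_{n=0}^\infty4b^{-n}\cos(2\pi b^ns)\sin^2(\pi b^nt)
\]
are nonnegative. For $0<|t|\le\frac12$, choose $n\geq0$ with $\frac1{2b}<b^n|t|\le\frac12$. The $n$-th term is at least $8b^nt^2$, so
\begin{equation}\label{eq:convex}
 a(s+t)+a(s-t)-2a(s)\ge\frac4b|t|\qquad(s\in K,\ |t|\le\tfrac12).
\end{equation}
Now let $t=(s_1-s_2)/2$. Both $s_1-(s_3+t)$ and $s_2-(s_3-t)$ equal $(s_1+s_2-2s_3)/2$. Applying \eqref{eq:convex} at $s_3$ and \eqref{eq:lip} at $s_1$ and $s_2$ gives \eqref{eq:three}.

\emph{The measure.} Let $\rho$ be the law of $s$ when the digits are independent and uniform. Define
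\[
 W(s):=\sum_{m=1}^\infty2^{-m}\,(j_{m^2}\bmod2).
\]
For small $r$, choose $n$ with $\frac23b^{-n-1}\le2r<\frac23b^{-n}$. Confining $s$ to an interval of length $2r$ fixes the first $n$ digits, an event of probability $M^{-n}$. Given these digits, $W$ is uniformly distributed on an interval of length $2^{-\lfloor\sqrt n\rfloor}$. So a disc of radius $r$ has mass at most $M^{-n}2^{\sqrt n}\,2r$, which proves (ii).
\end{proof}

\subsection{Marginals of almost full dimension}

\begin{proof}[Proof of Theorem~\ref{th:sharp}\textup{(i)}]
Let $h$ be as in \eqref{eq:hex}. Let $w_k$ be the rotation of $u_k$ by $\pi/2$ in the plane $\RR^2\times\{0\}$. Then $\sum_kw_k=0$ and
\begin{equation}\label{eq:w}
 \sum_{l\ne k}\operatorname{sign}(u_l\cdot w_k)\,u_l=\sqrt3\,w_k .
\end{equation}
Put $\omega:=1+\sqrt3$. Since $u_k\cdot w_k=0$, it follows that for $\sigma\ge0$, $v=(1+\sigma)w_k$ and all $y\in\RR^d$,
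\begin{equation}\label{eq:sub}
 h(v+y)\ge h(v)+(\omega+\sigma)\,w_k\cdot y+|u_k\cdot y|+\frac{|y|^2}2 .
\end{equation}
Set $z(s):=-2su_3$ and $(m_1,m_2,m_3):=(1,1,-2)$, so that $u_k\cdot z(s)=m_ks$. Let $\eta:=1/(480b)$. For $k=1,2,3$ we consider the points
\begin{equation}\label{eq:points}
 x_k=z(s_k)+\xi_k+(1+\sigma_k)w_k,\qquad s_k\in K,\quad\sigma_k\in[0,\eta],\quad\xi_k\in\{0\}\times[0,1]^{d-2}.
\end{equation}
The map $(s_k,\sigma_k,\xi_k)\mapsto x_k$ is the restriction of an affine bijection. So we can define continuous functions
\[
 \Phi_k(x_k):=h\bigl((1+\sigma_k)w_k\bigr)+\omega\,w_k\cdot z(s_k)-\frac{m_k}{80}\,a(s_k).
\]

\emph{Step 1: a dual inequality.} For $y\in\RR^d$, put $y_k:=z(s_k)+\xi_k-y$. We claim that
\begin{equation}\label{eq:dual}
 \sum_{k=1}^3h(x_k-y)\ge\sum_{k=1}^3\Phi_k(x_k)+\frac12\sum_{k=1}^3|y_k|^2,
\end{equation}
with equality if $y_1=y_2=y_3=0$. The equality follows from $\sum_kw_k=0$ and $\sum_km_k=0$.

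Let $E:=\sum_k|u_k\cdot y_k|$ and $\Lambda:=E+|s_1-s_2|$. By \eqref{eq:sub} and $\sum_kw_k=0$, the inequality \eqref{eq:dual} reduces to
\begin{equation}\label{eq:reduced}
 E+\frac{a(s_1)+a(s_2)-2a(s_3)}{80}+\sum_{k=1}^3\sigma_k\,w_k\cdot y_k\ge0 .
\end{equation}
Since $\sum_ku_k\cdot y_k=s_1+s_2-2s_3$, we have $|s_1+s_2-2s_3|\le E$. By \eqref{eq:three}, the first two terms in \eqref{eq:reduced} add up to at least
\[
 \frac E2+\frac{|s_1-s_2|}{40b}\ge\frac\Lambda{40b}.
\]
Moreover $|s_k-s_l|\le\Lambda$ for all $k,l$, so
\[
 |u_l\cdot y_k|\le|u_l\cdot y_l|+|z(s_k)-z(s_l)|\le3\Lambda .
\]
By \eqref{eq:w}, this gives $|w_k\cdot y_k|\le4\Lambda$. The last term in \eqref{eq:reduced} is thus at least $-12\eta\Lambda=-\Lambda/(40b)$, and the claim is proved.

For $k>3$, let $x_k$ range over the same set as $x_3$, and put $\Phi_k:=\Phi_3$. Average \eqref{eq:dual} over the triples $(x_1,x_2,x_k)$, $3\le k\le N$, and minimize over $y$. With the weights in \eqref{eq:hex} we obtain
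\begin{equation}\label{eq:split}
 c_h(\xvec)\ge\sum_{k=1}^N\lambda_k\Phi_k(x_k),
\end{equation}
with equality if and only if $s_1=\dots=s_N$ and $\xi_1=\dots=\xi_N$.

\emph{Step 2: the marginals.} Let $s$ have law $\rho$, let $\xi$ be uniform on $\{0\}\times[0,1]^{d-2}$, and let $n_k$ be uniform on the set $\{0,\dots,\min\{k,3\}-1\}$. Take these variables independent. Let $\mu_k$ be the law of the point \eqref{eq:points} with
\[
 s_k=s,\qquad\xi_k=\xi,\qquad\sigma_k=\frac\eta3\,\bigl(W(s)+n_k\bigr).
\]
Each $\mu_k$ is an average of at most three invertible affine images of the product of $(\Id,W)_\sharp\rho$ with Lebesgue measure on $[0,1]^{d-2}$. Since $\log M/\log(6M+1)\to1$, Lemma~\ref{lem:cantor}(ii) gives $\mu_k(B(x,r))\le Cr^\alpha$ once $M$ is large enough.

\emph{Step 3: the optimal plans.} The joint law of the points in Step~2 gives equality in \eqref{eq:split}. Hence a plan is optimal if and only if $(s_k,\xi_k)$ is almost surely independent of the index $k$. On $\spt\mu_k$, the point $x_k$ and the triple $(s_k,\xi_k,n_k)$ determine each other. So the optimal plans are exactly those obtained by choosing, measurably in $(s,\xi)$, a coupling of the uniform laws of $n_1,\dots,n_N$. These are laws on $1,2,3,\dots,3$ points, and there are infinitely many couplings.

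No such coupling is a graph over one of its variables. Indeed, no map sends a law on one or two points to the uniform law on three points, and no map sends the uniform law on three points to the uniform law on two.
\end{proof}

\subsection{Necessity of differentiability}

\begin{proof}[Proof of Theorem~\ref{th:sharp}\textup{(ii)}]
A differentiable convex function is $C^1$. So there are $v_0,p\in\RR^d$, a unit vector $e$ and $\tau>0$ with $p+[-\tau,\tau]e\subset\partial h(v_0)$.

Let $h^*$ be the convex conjugate of $h$. By strict convexity, the range $\Omega$ of $\partial h$ is the interior of the domain of $h^*$, and $V:=(\partial h)^{-1}=Dh^*$ is continuous on $\Omega$ \cite[\S26]{Roc70}. By coercivity, $0\in\Omega$.

For $q\in\Omega$, the function $s\mapsto e\cdot V(q+se)$ is continuous and nondecreasing on the open interval where it is defined. It takes every value $t\in\RR$. Indeed, the coercive function $h(v)-q\cdot v$ has a minimizer $v$ on the hyperplane $\{e\cdot v=t\}$, and then $q+se\in\partial h(v)$ for some $s$.

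Call $q\in\Omega$ \emph{active} if $s\mapsto e\cdot V(q+se)$ is not constant on any neighborhood of $0$. By the previous paragraph, for every $q\in\Omega$ both open half-lines $q\pm(0,\infty)e$ contain active points.

Choose $\theta>0$ with $-\theta p\in\Omega$. Choose active points $q_1=-\theta p+s'e$ and $q_2=-s''e$ with $s',s''>0$. Then $q_1+(s'/s'')q_2+\theta p=0$. Put $q_k:=q_2$ for $2\le k<N$, and $q_N:=p$. Since $N\ge3$, there are positive weights with sum one such that $\sum_k\lambda_kq_k=0$. Fix $r>0$ so small that
\[
 r\sum_{k<N}\lambda_k\le\lambda_N\tau\qquad\text{and}\qquad q_k+[-r,r]e\subset\Omega\quad(k<N).
\]
For $k<N$, the function $s\mapsto e\cdot V(q_k+se)$ maps $[-r,r]$ onto a nondegenerate interval $J_k$. For $t\in J_k$, let $s_k(t)$ be the least preimage of $t$, and set $v_k(t):=V(q_k+s_k(t)e)$. This map is bounded and Borel, and $e\cdot v_k(t)=t$.

Let $z$ be uniform on the unit ball of $e^\perp$ (with $z=0$ if $d=1$), and let $t_k$ be uniform on $J_k$ and independent of $z$. Let $\mu_k$ be the law of $z+v_k(t_k)$ for $k<N$, and let $\mu_N$ be the law of $z+v_0$. By Fubini's theorem, $\mu_k\ll\LL^d$ for $k<N$.

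Consider points $x_k=z_k+v_k(t_k)$ for $k<N$, and $x_N=z_N+v_0$, where all $z_k\in e^\perp$. Each $x_k$ determines its parameters. For every $y\in\RR^d$, the subgradient inequality gives
\begin{align*}
 h(x_k-y)&\ge h(v_k(t_k))+q_k\cdot(z_k-y)-r|e\cdot y|\qquad(k<N),\\
 h(x_N-y)&\ge h(v_0)+q_N\cdot(z_N-y)+\tau|e\cdot y| .
\end{align*}
Taking the weighted sum, we get
\[
 c_h(\xvec)\ge\sum_{k<N}\lambda_k\bigl(h(v_k(t_k))+q_k\cdot z_k\bigr)+\lambda_N\bigl(h(v_0)+q_N\cdot z_N\bigr).
\]
The right-hand side is a sum of functions of the single variables $x_k$. Equality holds if $z_1=\dots=z_N$, as one sees by taking $y=z_1$. Hence every coupling of $t_1,\dots,t_{N-1}$, taken independent of a common $z$, gives an optimal plan. There are infinitely many such plans. For the independent coupling, $x_2$ is not a function of $x_1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC11} M.~Agueh and G.~Carlier, \emph{Barycenters in the Wasserstein space}, SIAM J. Math. Anal. \textbf{43} (2011), 904--924.

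\bibitem{BFR24} C.~Brizzi, G.~Friesecke and T.~Ried, \emph{$h$-Wasserstein barycenters}, arXiv:2402.13176.

\bibitem{BFRp} C.~Brizzi, G.~Friesecke and T.~Ried, \emph{$p$-Wasserstein barycenters}, arXiv:2405.09381.

\bibitem{BP26} C.~Brizzi and L.~Portinale, \emph{On the $q$-integrability of $p$-Wasserstein barycenters}, arXiv:2602.18293.

\bibitem{CE10} G.~Carlier and I.~Ekeland, \emph{Matching for teams}, Econom. Theory \textbf{42} (2010), 397--418.

\bibitem{CLN16} A.~J. Castro, J.~G. Llorente and A.~Nicolau, \emph{Oscillation of generalized differences of H\"older and Zygmund functions}, arXiv:1610.08155.

\bibitem{CDP14} T.~Champion and L.~De Pascale, \emph{On the twist condition and $c$-monotone transport plans}, Discrete Contin. Dyn. Syst. \textbf{34} (2014), 1339--1353.

\bibitem{DLN10} J.~J. Donaire, J.~G. Llorente and A.~Nicolau, \emph{Differentiability of functions in the Zygmund class}, arXiv:1012.3545.

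\bibitem{GM96} W.~Gangbo and R.~J. McCann, \emph{The geometry of optimal transportation}, Acta Math. \textbf{177} (1996), 113--161.

\bibitem{GS98} W.~Gangbo and A.~\'Swi\k{e}ch, \emph{Optimal maps for the multidimensional Monge--Kantorovich problem}, Comm. Pure Appl. Math. \textbf{51} (1998), 23--45.

\bibitem{Kel84} H.~G. Kellerer, \emph{Duality theorems for marginal problems}, Z. Wahrsch. Verw. Gebiete \textbf{67} (1984), 399--432.

\bibitem{KP14} Y.-H. Kim and B.~Pass, \emph{A general condition for Monge solutions in the multi-marginal optimal transport problem}, SIAM J. Math. Anal. \textbf{46} (2014), 1538--1550; arXiv:1307.6293.

\bibitem{Pas14} B.~Pass, \emph{Multi-marginal optimal transport and multi-agent matching problems: uniqueness and structure of solutions}, Discrete Contin. Dyn. Syst. \textbf{34} (2014), 1623--1639.

\bibitem{PV22} B.~Pass and A.~Vargas-Jim\'enez, \emph{Monge solutions and uniqueness in multi-marginal optimal transport: weaker conditions on the cost, stronger conditions on the marginals}, arXiv:2202.06783.

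\bibitem{Roc70} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Zyg59} A.~Zygmund, \emph{Trigonometric Series}, Vol.~I, 2nd ed., Cambridge University Press, 1959.

\end{thebibliography}

\end{document}
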